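# POD LINEARIZES THE IDENTIFICATION OF A PIECEWISE CONSTANT BILINEAR COEFFICIENT ACROSS CORNERS AND NOWHERE SMOOTH INTERFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification problem for a bilinear elliptic equation in two or three dimensions is studied. The reaction coefficient is constant on the cells of a known partition and ranges over a compact box of positive values. One nonconstant state is observed on an arbitrarily small open set. Two classes of partitions are treated. In the first, the cells are linked by $C^{1,\gamma}$ interfaces that are nowhere $C^\infty$, and diffusion and source are constant on each cell. In the second, the cells are reached successively through corners, the diffusion is constant, and there is no interior source. We prove that the observed snapshots satisfy no linear relation, even with distributional weights. Consequently, proper orthogonal decomposition (POD) yields *linear* maps that recover the coefficient to any accuracy on the whole box. For planar corners the error with $\ell$ modes is $O(\exp(-\ell^{a}))$ for some $a>0$. For small noise, such a map used as a weight makes the tracking functional strongly convex, and a feasible inexact SQP method converges quadratically from every starting point. For concentric discs, linear recovery can fail.

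*Key words and phrases.* Bilinear elliptic equation, parameter identification, proper orthogonal decomposition, inexact SQP method, corner singularities, free boundary regularity.

## 1. Introduction

The estimation of a reaction coefficient, such as the perfusion in a heat equation for tissue, leads to the problem

$$\min\ \frac12\|y-y_d\|^2_{L^2(\Omega_m)}+\frac\sigma2\|u\|^2_{L^2(\Omega)}\quad\text{subject to (s.t.)}\quad-\nabla\cdot(\kappa\nabla y)+uy=f,\tag{1.1}$$

together with boundary conditions. Here $u$ has $N$ components, and $\Omega_m$ is the part of $\Omega$ where measurements are taken. The state $y(u)$ depends nonlinearly on $u$, so that (1.1) is in general not convex.

Kahlbacher and Volkwein [12] solve (1.1) by sequential quadratic programming (SQP). They reduce the subproblems by POD and control the error by the a-posteriori technique of [22]. Their convergence theorem needs a starting value near a local solution. It does not say how to find one, or whether the limit is the global solution. Their experiments identify a piecewise constant coefficient from one state observed in one cell. This raises the question of how much a *linear* reduction of the observed snapshots can tell about the *nonlinear* problem.

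We show that it determines the coefficient, provided the interfaces of the partition are singular in one of the two senses of Section 2.3. Let $\mathcal D$ be the parameter box. Our main result is that the functions

$$u\mapsto\int_{\Omega_m}z\,y(u)\,\mathrm d\mathbf x,\qquad z\in L^2(\Omega_m),\tag{1.2}$$

are dense in $C^q(\mathcal D)$ for every $q$. The number of cells and the open set $\Omega_m$ are arbitrary, and the only condition on the boundary data is that the states are not constant. This has three consequences.

- The mean of the observed state determines the joint law of a random coefficient (Remark 2.4).
- The reduced cost of (1.1) approximates any smooth function, up to a constant, for a suitable and possibly very large $y_d$ (Theorem 2.5).
- The components of $u$ are limits of linear combinations of POD coefficients (Theorem 3.1). For small noise this gives a strongly convex reformulation (Theorem 4.1). If $\sigma$ is also small, it gives a starting value from which SQP reaches the global solution of (1.1) on $\mathcal D$ (Theorem 4.2).

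A-posteriori estimates for nonlinear problems [13] and trust-region reduced basis methods [14, 15] concern local solutions or stationary points. Affine recovery from finitely many measurements is analyzed in [5], and its limitations motivate the nonlinear models of [6]. Blåsten and Liu [2] prove that one wave determines a potential on a known polyhedral cell structure if it does not vanish at the vertices. Uniqueness from random measurements is obtained in [1, 11]. These uniqueness theorems distinguish two coefficients. Density of (1.2) requires distinguishing two arbitrary superpositions of states, and we know of no earlier result of this kind. Globally convergent methods have been derived from monotonicity and several measurements [9, 10], and from Carleman weights [17].

Our proof shows that a linear relation between snapshots remains one when its weight is multiplied by a component of $u$. In the observed cell this follows by applying the Laplacian. A singular interface passes the property on to the next cell. Here we borrow two ideas from the theory of non-scattering media: the analysis of corners [3, 7] and the use of free boundary regularity [4, 21]. The duality between density and injectivity on measures is familiar from kernel methods [20].

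Section 2 contains the problem and the density theorems. The POD recovery is constructed in Section 3 and combined with SQP in Section 4. Section 5 examines the geometric hypotheses. The main proofs are deferred to the Appendix.

## 2. The bilinear problem and its snapshots

### 2.1. The state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $V=H^1(\Omega)$. The *cells* $\Omega_1,\dots,\Omega_N$ are disjoint, nonempty, connected open subsets which cover $\Omega$ up to a null set. Their characteristic functions are denoted by $\chi_i$. We consider

$$-\nabla\cdot(\kappa\nabla y)+uy=f\ \text{ in }\Omega,\qquad\kappa\frac{\partial y}{\partial n}+\eta y=g\ \text{ on }\Gamma,\tag{2.1}$$

where $\eta>0$, $g\in L^2(\Gamma)$, and

$$\kappa=\sum_i\kappa_i\chi_i,\qquad f=\sum_if_i\chi_i,\qquad u=\sum_iu_i\chi_i$$

with $\kappa_i>0$ and $f_i\in\mathbb R$. We identify $u$ with $(u_1,\dots,u_N)$ and give $\mathbb R^N$ the inner product of $L^2(\Omega)$, with norm $|\cdot|$. The admissible set is

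$$\mathcal D=[\underline u_1,\overline u_1]\times\dots\times[\underline u_N,\overline u_N],\qquad0<\underline u_i<\overline u_i.$$

By the Lax–Milgram lemma, the weak solution $y(u)\in V$ is bounded and holomorphic on $\{u\in\mathbb C^N:\operatorname{Re}u_i>0\text{ for all }i\}$.

### 2.2. The optimal control problem

Let $\Omega_m\subset\Omega$ be open and nonempty, and set $H=L^2(\Omega_m)$. For $y_d\in H$ and $\sigma\ge0$ the problem reads

$$\min\hat J(u)=\frac12\|y(u)-y_d\|_H^2+\frac\sigma2|u|^2\quad\text{s.t.}\quad u\in\mathcal D.\tag{$\mathbf P$}$$

For an integer $q\ge0$ define the bounded operator

$$\mathcal T:H\to C^q(\mathcal D),\qquad(\mathcal Tz)(u)=\langle z,y(u)\rangle_H.$$

For $\mu\in C^q(\mathcal D)'$ the *superposition* $w(\mu)\in V$ is given by $\langle w(\mu),\varphi\rangle_V=\langle\mu,\langle y(\cdot),\varphi\rangle_V\rangle$ for all $\varphi\in V$. If $\mu$ is a measure, then $w(\mu)=\int y\,\mathrm d\mu$. The dual of $\mathcal T$ is $\mathcal T'\mu=w(\mu)|_{\Omega_m}$.

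### 2.3. Independence of the observed snapshots

We use two hypotheses.

**(H1)** For no $u\in\mathcal D$ is $y(u)$ constant on $\Omega$.

**(H2)** One of the following conditions holds.

- **(R)** *Rough interfaces.* Call $\Omega_i$ and $\Omega_j$ linked if some ball is divided into its intersections with these two cells by a $C^{1,\gamma}$ hypersurface, $0<\gamma<1$, of which no nonempty relatively open part is $C^\infty$. Any two cells are joined by a chain of links.
- **(C)** *Corners.* The coefficient $\kappa$ is constant and $f=0$. The cells can be numbered so that $\Omega_m$ meets $\Omega_1$ and each $j\ge2$ has a ball $B_j\subset\Omega$ with the following property. The cells cut $B_j$ into finitely many sectors with vertex at its center if $d=2$, or wedges with a common edge through its center if $d=3$. Exactly one of them belongs to $\Omega_j$, and its angle lies in $(0,2\pi)\setminus\{\pi\}$. The others belong to $\Omega_1,\dots,\Omega_{j-1}$.

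**Remark 2.1.** Hypothesis (H1) fails only if $g$ is constant and some $u\in\mathcal D$ satisfies $f_i/u_i=g/\eta$ for all $i$. Under (C) it just means $g\ne0$. The geometric part of (C) holds for separated or strictly nested polygons and polyhedra, convex or not. It also holds for a rectangular array of pixels or voxels inside an observed background cell, numbered lexicographically. A similar ordering is used in [2]. ◊

**Theorem 2.2.** *Suppose that* (H1) *and* (H2) *hold, and let $q\ge0$. If $\mu\in C^q(\mathcal D)'$ and $w(\mu)=0$ on $\Omega_m$, then $\mu=0$. Equivalently, the range of $\mathcal T$ is dense in $C^q(\mathcal D)$.*

For planar corners there is a quantitative version.

**Theorem 2.3.** *Let $d=2$, and suppose that* (H1) *and* (C) *hold. Let $q\ge0$, and let $\phi$ be real analytic near $\mathcal D$. Then there are $a,C>0$ such that for every $\delta\in(0,1)$ some $z\in H$ satisfies*

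$$\|\phi-\mathcal Tz\|_{C^q(\mathcal D)}+\delta\|z\|_H\le C\exp\big(-|\log\delta|^a\big).\tag{2.2}$$

Both theorems are proved in the Appendix.

**Remark 2.4.** 1) Let $\rho_1,\rho_2$ be probability measures on $\mathcal D$ whose mean states agree on $\Omega_m$. Then Theorem 2.2 gives $\rho_1=\rho_2$. Identifiability of $u$ is the special case of two Dirac measures.

2) If $\|y_d-y(u)\|_H\le\delta$, then (2.2) bounds $|\langle z,y_d\rangle_H-\phi(u)|$. Thus a linear method converges faster than every negative power of $|\log\delta|$. ◊

### 2.4. Dependence of the cost on the target

The next result shows that, for unrestricted targets, a fixed POD model and second-order information at one point cannot locate the global solution.

**Theorem 2.5.** *Suppose that* (H1) *and* (H2) *hold. Fix $\sigma\ge0$ and $\varepsilon>0$.*

1) *For every $\phi\in C^q(\mathcal D)$ there are $y_d\in H$ and $c\in\mathbb R$ with $\|\hat J-c-\phi\|_{C^q(\mathcal D)}<\varepsilon$.*

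2) *Let $V^\ell$ be spanned by functions $\int_{\mathcal D}\pi_iy\,\mathrm du$ with $\pi_1,\dots,\pi_\ell\in L^2(\mathcal D)$; a POD space is an example. Let $\hat J^\ell$ be the cost obtained from the Galerkin state in $V^\ell$. Let $\bar u\ne u^\sharp$ be points of $\mathcal D$. Every target can be modified so that $\hat J^\ell$ changes only by a constant, the gradient and Hessian of $\hat J$ at $\bar u$ do not change, and all global solutions to* (**P**) *lie within $\varepsilon$ of $u^\sharp$.*

*Proof.* Replacing $y_d$ by $y_d-z$ adds $\mathcal Tz$ and a constant to $\hat J$. Hence 1) follows from Theorem 2.2.

For 2), let $\mathcal L\phi$ collect the numbers $\int\pi_i\phi\,\mathrm du$ and the first and second derivatives of $\phi$ at $\bar u$. If $\mathcal L\mathcal Tz=0$, then $z$ is orthogonal to $V^\ell$ in $H$, and the first two requirements hold. By density, $\mathcal L\mathcal T$ maps onto the finite-dimensional space $\mathcal L(C^2(\mathcal D))$. Let $E$ be a linear right inverse.

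Take smooth functions $0\le b_h\le1$ with $b_h(u^\sharp)=1$ and support within distance $h$ of $u^\sharp$. Then $\mathcal Lb_h\to0$ as $h\to0$. Fix $M>\max\hat J-\min\hat J$, choose $z_h'$ with $\|\mathcal Tz_h'+Mb_h\|_{C^2}\le h$, and put $z_h=z_h'-E\mathcal L\mathcal Tz_h'$. Then $\mathcal L\mathcal Tz_h=0$ and $\|\mathcal Tz_h+Mb_h\|_{C^2}\to0$. For small $h$, every minimizer of $\hat J+\mathcal Tz_h$ lies in the support of $b_h$. □

These targets may be far from every state. In Section 4 we turn to nearly attainable targets.

## 3. The POD recovery of the coefficient

We apply POD to the observed snapshots. For a probability measure $\rho$ on $\mathcal D$ let

$$(\mathcal Kv)(\tilde u)=\int_{\mathcal D}\langle y(u),y(\tilde u)\rangle_H\,v(u)\,\mathrm d\rho(u),\qquad v\in L^2(\rho).$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\mathcal K$, with orthonormal eigenfunctions $v_i$. The POD basis in $H$ is $\psi_i=\lambda_i^{-1/2}\int v_iy\,\mathrm d\rho$, and $\langle y(u),\psi_i\rangle_H=\lambda_i^{1/2}v_i(u)$.

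For a bounded linear map $W:H\to\mathbb R^N$ we define the recovery error

$$\varepsilon(W)=\max_{0\le l\le3}\ \max_{u\in\mathcal D}\big\|D^l_u\big(Wy(u)-u\big)\big\|,$$

using the operator norms induced by $|\cdot|$. Fix an integer $s>3+N/2$. When $\rho$ is the normalized Lebesgue measure, we set

$$W_\ell z=\sum_{i=1}^\ell\langle z,\psi_i\rangle_H\,c_i,\tag{3.1}$$

where $c_1,\dots,c_\ell\in\mathbb R^N$ minimize $\|W_\ell y(\cdot)-\mathrm{id}\|_{H^s(\mathcal D)}$. This is a linear least-squares problem which does not involve $y_d$.

**Theorem 3.1.** *Suppose that* (H1) *and* (H2) *hold.*

1) *For every $\rho$ the functions $v_i$ form an orthonormal basis of $L^2(\rho)$, and*
$$u=\sum_i\frac{\langle y(u),\psi_i\rangle_H}{\sqrt{\lambda_i}}\int_{\mathcal D}\tilde u\,v_i(\tilde u)\,\mathrm d\rho(\tilde u)\quad\text{in }L^2(\rho;\mathbb R^N).$$

2) *The maps* (3.1) *satisfy $\varepsilon(W_\ell)\to0$ as $\ell\to\infty$.*

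3) *If $d=2$ and* (C) *holds, there are $a,C>0$ with $\varepsilon(W_\ell)\le C\exp(-\ell^a)$ for all $\ell$.*

*Proof.* 1) We have $\langle\mathcal Kv,v\rangle=\|w(v\rho)\|_H^2$. By Theorem 2.2, the compact self-adjoint operator $\mathcal K$ is injective. The series is the expansion of $\mathrm{id}$ in its eigenfunctions.

2) Let $\mathcal P^\ell$ be the orthogonal projection of $H$ onto $\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. The $\psi_i$ and the observed snapshots have the same closed span. Hence $\mathcal T\mathcal P^\ell z\to\mathcal Tz$ in $C^s(\mathcal D)$ for every $z\in H$. The claim follows from Theorem 2.2, the optimality of the $c_i$, and $H^s(\mathcal D)\subset C^3(\mathcal D)$.

3) Polynomial approximation of the holomorphic map $y$ and the optimality of POD give

$$\|(I-\mathcal P^\ell)y\|_{L^2(\mathcal D;H)}\le C\exp(-2c\ell^{1/N})$$

for some $c>0$. We apply $\|e\|_{C^s}\le C\|e\|_{L^2}^{1/2}\|e\|_{H^{2s+2N}}^{1/2}$ to $e=\mathcal T(I-\mathcal P^\ell)z$. This gives $\|e\|_{C^s}\le C\delta\|z\|_H$ with $\delta=\exp(-c\ell^{1/N})$. Now use (2.2) with this $\delta$, with $q=s$, and with $\phi(u)=u_i$ for each $i$. □

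**Remark 3.2.** 1) Let $u$ have law $\rho$, and let the observation carry independent white noise of variance $\alpha$. The best affine estimator of $u_i$ has mean-square error

$$\inf_{c,z}\ \|u_i-c-\mathcal Tz\|^2_{L^2(\rho)}+\alpha\|z\|_H^2.$$

By Theorem 2.2 this tends to zero with $\alpha$. This estimator is the mean produced by one ensemble Kalman step in the large-ensemble limit [8]. It is therefore consistent here, although the model is nonlinear.

2) Necessarily $\|W_\ell\|\to\infty$. Otherwise a weak limit would satisfy $Wy(u)=u$ on $\mathcal D$, and by analyticity on $(0,\infty)^N$, where $y$ is bounded. The results of Section 4 need only one fixed $\ell$. ◊

## 4. The inexact SQP method

Besides (**P**) we consider the weighted problem

$$\min\hat J_W(u)=\frac12\big|W\big(y(u)-y_d\big)\big|^2+\frac\sigma2|u|^2\quad\text{s.t.}\quad u\in\mathcal D.\tag{$\mathbf P_W$}$$

Let $J$ stand for $\hat J$ or $\hat J_W$, let $\Pi$ be the projection onto $\mathcal D$, and set

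$$\operatorname{est}(u)=\big|u-\Pi\big(u-(1+\sigma)^{-1}\nabla J(u)\big)\big|.$$

We use the feasible form of SQP, in which state and adjoint are recomputed for each new control. This differs from [12], where they are updated by linearization. As in [12, 22], the inexactness is measured by a perturbation $\zeta$ of the variational inequality.

**Algorithm 1** (Feasible inexact SQP method)

1. Choose $u^0\in\mathcal D$ and set $k=0$.
2. Find $u^{k+1}\in\mathcal D$ and $\zeta^k\in\mathbb R^N$ such that $|\zeta^k|\le\frac1{10}\min\{\operatorname{est}(u^k),\operatorname{est}(u^k)^2\}$ and
$$\big\langle\nabla J(u^k)+J''(u^k)(u^{k+1}-u^k)+\zeta^k,\,u-u^{k+1}\big\rangle\ge0\quad\text{for all }u\in\mathcal D.$$
3. Increase $k$ by one and return to step 2.

Let $u^*$ be a stationary point, and suppose that $J''(u^k)\ge mI$ with $m>0$. Then step 2 is solvable. Adding the variational inequalities for $u^*$ and $u^{k+1}$ yields

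$$m|u^{k+1}-u^*|\le\big|\nabla J(u^*)-\nabla J(u^k)-J''(u^k)(u^*-u^k)\big|+|\zeta^k|.\tag{4.1}$$

We write $e_k=|u^k-u^*|$.

**Theorem 4.1.** *Let $\varepsilon(W)\le\big(5(\operatorname{diam}\mathcal D+9)\big)^{-1}$. Under* (H1) *and* (H2) *this holds for $W=W_\ell$ with $\ell$ large. Suppose that $\|y_d-y(u^\dagger)\|_H\le\delta\le1/\|W\|$ for some $u^\dagger\in\mathcal D$. Then the following holds for every $\sigma\ge0$.*

1) *We have $\hat J_W''\ge(\frac45+\sigma)I$ on $\mathcal D$. The unique solution $u^*$ to* ($\mathbf P_W$) *satisfies*
$$|u^*-u^\dagger|\le2\big(\|W\|\delta+\sigma|u^\dagger|\big).$$

2) *Every $u\in\mathcal D$ satisfies $\frac56\operatorname{est}(u)\le|u-u^*|\le\frac54\operatorname{est}(u)$.*

3) *For every $u^0\in\mathcal D$, Algorithm 1 with $J=\hat J_W$ satisfies $e_{k+1}\le\min\{\frac23e_k,\frac13e_k^2\}$.*

*Proof.* Put $F=Wy$, $\varepsilon=\varepsilon(W)$ and $M=\operatorname{diam}\mathcal D+3$. Then $|F-Wy_d|\le M$ on $\mathcal D$. Differentiation gives

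$$\|\hat J_W''-(1+\sigma)I\|\le2\varepsilon+\varepsilon^2+M\varepsilon\le\tfrac15,\qquad\|\hat J_W'''\|\le3(1+\varepsilon)\varepsilon+M\varepsilon\le\tfrac15.$$

Strong convexity follows. It implies

$$\tfrac45|u^*-u^\dagger|\le|\nabla\hat J_W(u^\dagger)|\le(1+\varepsilon)\|W\|\delta+\sigma|u^\dagger|,$$

which proves 1). The map $u\mapsto\Pi(u-(1+\sigma)^{-1}\nabla\hat J_W(u))$ has Lipschitz constant at most $\frac15$ and fixes $u^*$. This proves 2). Finally, (4.1) and 2) give

$$\tfrac45e_{k+1}\le\min\big\{\tfrac25e_k,\tfrac1{10}e_k^2\big\}+\min\big\{\tfrac3{25}e_k,\tfrac{18}{125}e_k^2\big\},$$

and 3) follows. □

For the original problem, $N$ inner products with the data provide a sufficiently good starting value.

**Theorem 4.2.** *Suppose that* (H1) *and* (H2) *hold. There are $\ell$ and $\delta_0,\sigma_0,C>0$ with the following property. If $0\le\sigma\le\sigma_0$ and $\|y_d-y(u^\dagger)\|_H\le\delta_0$ for some $u^\dagger\in\mathcal D$, then* (**P**) *has a unique global solution $u^*$. Algorithm 1 with $J=\hat J$ and $u^0=\Pi W_\ell y_d$ satisfies $e_{k+1}\le\min\{\frac12e_k,Ce_k^2\}$.*

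*Proof.* Choose $W$ with $\varepsilon(W)\le\frac12$ and put $c=1/(2\|W\|)$. Then on $\mathcal D$ we have

$$\|y(u)-y(\tilde u)\|_H\ge c|u-\tilde u|,\qquad\|y'(u)h\|_H\ge c|h|.$$

For $\delta_0,\sigma_0\le1$ the second and third derivatives of $\hat J$ are uniformly bounded. There is also $\varrho>0$, independent of $u^\dagger$, such that $\hat J''(u)\ge\frac12c^2I$ whenever $\delta_0\le\varrho$ and $|u-u^\dagger|\le3\varrho$. By (4.1), $e_{k+1}\le Ce_k^2$ as long as $u^k$ lies in this ball. Decrease $\varrho$ so that $4C\varrho\le1$, and fix $\ell$ with $\varepsilon(W_\ell)\le\varrho/2$.

Every global solution satisfies $\hat J(u^*)\le\hat J(u^\dagger)$, and hence $c|u^*-u^\dagger|\le2\delta_0+\sqrt{\sigma_0}\,|u^\dagger|$. For small $\delta_0,\sigma_0$ we obtain $|u^*-u^\dagger|\le\varrho$ and $|u^0-u^\dagger|\le\varrho$. Strict convexity on the ball gives uniqueness. By induction $e_k\le2\varrho$ and $e_{k+1}\le\frac12e_k$. □

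## 5. Examples

We first show that identifiability alone does not imply linear recovery.

**Example 5.1.** Let $\Omega$ be a disc, $\Omega_2$ a smaller concentric disc, and $\Omega_1$ the remaining annulus. Let $\Omega_m\subset\Omega_1$, $\kappa=1$, $f=0$ and $g=1$. By the maximum principle, $y$ is positive and strictly decreasing in $u_2$. Moreover, $u_1=\Delta y/y$ on $\Omega_m$. Thus the observation determines $u$.

Now fix $u_1$. The observed snapshots are radial solutions of $\Delta y=u_1y$, so they lie in a space of dimension two. The functions $u_2\mapsto(\mathcal Tz)(u_1,u_2)$ therefore form a finite-dimensional space. Its elements are bounded and analytic on $(0,\infty)$, so none of them equals $u_2$ on an interval. Hence $\inf_W\varepsilon(W)>0$. If the inner disc is replaced by any polygon, Theorem 3.1 applies. ◊

The first test problem in [12] has jumps of $\kappa$ and $f$ across a polygon, so it satisfies neither (R) nor (C). It is covered after an arbitrarily small change of the interface. Let $\mathfrak P$ be the set of partitions whose cells are joined by chains of links, where now a link is any Lipschitz graph separating two cells in a cylinder. We give $\mathfrak P$ the distance $\sum_i|\Omega_i\triangle\tilde\Omega_i|$.

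**Proposition 5.2.** *Fix $\kappa_i$, $f_i$, $g$, $\eta$, $\Omega_m$ and $\mathcal D$ such that* (H1) *holds, and let $\varepsilon>0$. The partitions which admit a map $W$ with $\varepsilon(W)<\varepsilon$ form an open and dense subset of $\mathfrak P$.*

*Proof.* By Remark 2.1, (H1) does not depend on the partition. Shrink the cylinders until they are disjoint. Modify each graph slightly so that, on a small patch, it is $C^2$ and nowhere $C^3$. The cells remain connected and (R) holds. Theorem 3.1 gives density.

If partitions converge, then the energy estimate and dominated convergence show that the states converge in $V$ for each complex $u$ with $\operatorname{Re}u_i>0$. They are uniformly bounded. By Cauchy's formula they converge in $C^3(\mathcal D;V)$. Hence $\varepsilon(W)$ is continuous in the partition for fixed $W$. □

In particular, Theorem 4.1 applies on an open and dense set of partitions. We have not determined how $\ell$, $\|W_\ell\|$ and $a$ depend on $N$. The exponent $a$ furnished by the proof decreases rapidly with $N$, and the admissible noise level may be very small.

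## Appendix

We fix $q$ and $\mu\in C^q(\mathcal D)'$ of norm at most one. Constants do not depend on $\mu$. Choose $R\ge1$ so large that $\xi_i=u_i/(R\kappa_i)\le\frac14$ on $\mathcal D$. For $\beta\in\mathbb N_0^N$ put $w_\beta=w(\xi^\beta\mu)$. Then

$$\|w_\beta\|_V\le C2^{-|\beta|}.\tag{A.1}$$

Applying any $\nu\in C^q(\mathcal D)'$ to the weak form of (2.1) gives

$$\nabla\cdot\big(\kappa\nabla w(\nu)\big)=\sum_i\chi_i\big(w(u_i\nu)-f_i\langle\nu,1\rangle\big)\quad\text{in }\Omega.\tag{A.2}$$

### Two auxiliary lemmas

The first lemma is the classical unique continuation argument, written for sequences of functions.

**Lemma A.1.** *Let $G\subset\mathbb R^d$ be open and connected. Let $\mathbf w\in H^1(G;\ell^2)$ have components in $H^2_{\rm loc}(G)$, with $|\Delta\mathbf w|\le R|\mathbf w|$.*

a) *For a ball $B\subset G$ and a compact set $A\subset G$ there are $C,\vartheta>0$, independent of $\mathbf w$, with*
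$$\|\mathbf w\|_{L^2(A)}\le C\|\mathbf w\|_{L^2(B)}^{\vartheta}\|\mathbf w\|_{L^2(G)}^{1-\vartheta}.$$

b) *Let $\mathbf x_0\in G$. If every component $v$ satisfies $|\mathbf x-\mathbf x_0|^{-\tau}v\in L^2$ near $\mathbf x_0$ for all $\tau$, then $\mathbf w=0$.*

*Proof.* Let $\tau'=\tau-d/2\in\frac12+\mathbb Z$. Substitute $v=r^{\tau'}\tilde v$ and $L=\log r$. On spherical harmonics of degree $l$, the operator $r^2\Delta$ becomes $(\partial_L+\tau'-l)(\partial_L+\tau'+l+d-2)$. Its symbol has modulus at least $\frac14$. Hence

$$\big\||\mathbf x|^{-\tau}v\big\|_{L^2}\le4\big\||\mathbf x|^{2-\tau}\Delta v\big\|_{L^2}\tag{A.3}$$

whenever both sides are finite.

a) Consider concentric balls with $B_{8\varrho}\subset G$ and $288R\varrho^2\le1$. Take a cut-off $\Theta$ which equals one for $\varrho/2\le r\le4\varrho$ and is supported in $\varrho/4\le r\le6\varrho$. Apply (A.3) to the components of $\Theta\mathbf w$ and sum. Absorb the term $\Theta\Delta\mathbf w$, and use Caccioppoli's inequality for the commutator. For admissible $\tau>0$ we get

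$$\|\mathbf w\|_{L^2(B_{2\varrho})}\le C\big(8^\tau\|\mathbf w\|_{L^2(B_\varrho)}+2^{-\tau}\|\mathbf w\|_{L^2(B_{8\varrho})}\big).$$

Balancing the two terms gives a three-ball inequality with exponent $\frac14$. Chains of balls give the claim.

b) Let $\mathbf x_0=0$, $B_{2\varrho}\Subset G$ and $8R\varrho^2\le1$. Take $\Theta=1$ on $B_\varrho$ with support in $B_{2\varrho}$, and put $A_\tau=\||\mathbf x|^{-\tau}\Theta\mathbf w\|_{L^2}$. This is finite for $\tau\le0$. For admissible $\tau>0$, (A.3) gives inductively $A_\tau\le4RA_{\tau-2}+C\varrho^{-\tau}$. Thus $\varrho^\tau A_\tau$ is bounded as $\tau\to\infty$, so $\mathbf w=0$ on $B_\varrho$. Now apply a). □

**Lemma A.2.** *Let $\varphi_1,\dots,\varphi_M\in L^2(\Omega)$ be such that the functions $a_l(u)=\langle y(u),\varphi_l\rangle_{L^2(\Omega)}$ have no common zero in $\mathcal D$. Let $\phi$ be real analytic near $\mathcal D$. There are $C,\vartheta>0$ such that, for $0\le\omega\le1$,*

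$$\sup_{\beta,l}|\langle w_\beta,\varphi_l\rangle_{L^2(\Omega)}|\le\omega\quad\Longrightarrow\quad|\langle\mu,\phi\rangle|\le C\omega^\vartheta.$$

*In particular, $\omega=0$ implies $\mu=0$.*

*Proof.* Write $\phi=\sum_l\phi_la_l$ with $\phi_l=\phi a_l/\sum_ia_i^2$, which is analytic near $\mathcal D$. Its tensor Chebyshev expansion, truncated at degree $m$, has error $O(e^{-cm})$ in $C^q(\mathcal D)$. The coefficients of this polynomial in the monomials $\xi^\beta$ have absolute sum $O(e^{Cm})$. Since $\langle\mu,\xi^\beta a_l\rangle=\langle w_\beta,\varphi_l\rangle_{L^2(\Omega)}$, we obtain

$$|\langle\mu,\phi\rangle|\le C(e^{-cm}+e^{Cm}\omega).$$

Optimize in $m$. The last statement holds because polynomials are dense in $C^q(\mathcal D)$. □

### Proof of Theorem 2.2 under condition (R)

We use two local regularity results. In both, $m\ge1$, and "piecewise" means up to the hypersurface $\Sigma$ from either side.

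- **(S)** *Schauder theory for transmission problems* [19, 23]. Let $\Sigma$ be $C^{m,\gamma}$, and let $\kappa>0$ be constant on each side. Let $v\in H^1$ solve $\nabla\cdot(\kappa\nabla v)=\nabla\cdot F+F_0$. Suppose that $F$ is piecewise $C^{m-1,\gamma}$, and that $F_0$ is bounded and, if $m\ge2$, piecewise $C^{m-2,\gamma}$. Then $v$ is piecewise $C^{m,\gamma}$.
- **(F)** *Free boundary regularity* [16]. Let $\Sigma$ be $C^1$, and let $v$ be $C^2$ up to $\Sigma$ from one side, with $v=|\nabla v|=0$ on $\Sigma$. If $\Delta v$ is $C^{m,\gamma}$ up to $\Sigma$ and nonzero at $\mathbf x_0\in\Sigma$, then $\Sigma$ is $C^{m+1,\gamma}$ near $\mathbf x_0$.

Let $\mathcal S=\{w(\nu)+c:\nu\in C^q(\mathcal D)',\ c\in\mathbb R\}$. By (A.2), each $w\in\mathcal S$ satisfies

$$\nabla\cdot(\kappa\nabla w)=\sum_i\kappa_i\chi_iw^{(i)}\qquad\text{with }w^{(i)}\in\mathcal S.\tag{A.4}$$

**Lemma A.3.** *Let $\Sigma$ be a link between $\Omega_i$ and $\Omega_j$ as in* (R). *If $w\in\mathcal S$ vanishes on $\Sigma$, then so do the one-sided gradients of $w$ and the function $w^{(j)}$.*

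*Proof.* Since $d\le3$ and the right side of (A.4) lies in $L^2$, all elements of $\mathcal S$ are locally bounded. By (S) and induction, they are piecewise $C^{m,\gamma}$ wherever $\Sigma$ is $C^{m,\gamma}$.

The given $w$ has one more derivative there. Indeed, $w=0$ on $\Sigma$ implies that $v=\kappa w$ belongs to $H^1$ near $\Sigma$ and that $\Delta v=F_0$, where $F_0$ is the right side of (A.4). Thus $v\in H^2_{\rm loc}$. Applying (S) to $\Delta\partial_lv=\partial_lF_0$ shows that $w$ is piecewise $C^{m+1,\gamma}$.

Let $\Sigma'$ be the relatively open set where a one-sided gradient of $w$ is nonzero. If $\Sigma'$ is $C^{m,\gamma}$, we extend $w$ from that side as a $C^{m+1,\gamma}$ function. The implicit function theorem shows that $\Sigma'$ is $C^{m+1,\gamma}$. Hence $\Sigma'$ is $C^\infty$, and by (R) it is empty.

Thus $w$ has zero Cauchy data on $\Sigma$. It is $C^2$ up to $\Sigma$, and $\Delta w=w^{(j)}$ in $\Omega_j$. Let $\Sigma''$ be the relatively open set where $w^{(j)}\ne0$. If $\Sigma''$ is $C^{m,\gamma}$, then $w^{(j)}$ is piecewise $C^{m,\gamma}$ there, and (F) shows that $\Sigma''$ is $C^{m+1,\gamma}$. Hence $\Sigma''$ is empty as well. □

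Let $\mathcal M_j$ be the set of $\nu\in C^q(\mathcal D)'$ for which $w(\nu)$ is constant on $\Omega_j$. By (A.2),

$$u_j\mathcal M_j\subset\mathcal M_j.\tag{A.5}$$

For given $\nu$, $j$ and $c\in\mathbb R$, define elements of $\mathcal S$ by

$$v_0=w(\nu)-c,\qquad v_l=w(\xi_j^l\nu)-f_j\langle\nu,\xi_j^l/u_j\rangle\quad(l\ge1).$$

Their $V$-norms decay geometrically, and (A.2) gives $v_l^{(j)}=Rv_{l+1}$. In particular, $\Delta v_l=Rv_{l+1}$ in $\Omega_j$.

Let $\Omega_i$ and $\Omega_j$ be linked by $\Sigma$ in a ball $B$. Let $\nu\in\mathcal M_i$, and let $c$ be the value of $w(\nu)$ on $\Omega_i$. By Lemma A.3 and induction, every $v_l$ has zero Cauchy data on $\Sigma$. Extend $v_l|_{\Omega_j}$ by zero to $\Omega_j\cup B$. The equations $\Delta v_l=Rv_{l+1}$ persist, and Lemma A.1 a) gives $v_0=0$ on $\Omega_j$. Thus $\mathcal M_i\subset\mathcal M_j$. By (R), all $\mathcal M_j$ equal one space $\mathcal M$. By (A.5), $\mathcal M$ is invariant under multiplication by every polynomial.

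Now suppose that $w(\mu)=0$ on $\Omega_m$. Choose a cell $\Omega_j$ which meets $\Omega_m$, and take $\nu=\mu$ and $c=0$. All $v_l$ vanish on $\Omega_m\cap\Omega_j$, and hence on $\Omega_j$. So $\mu\in\mathcal M$, and every $w_\beta$ is constant on $\Omega$. By (H1) and compactness, the functions $\varphi_l$ of Lemma A.2 can be chosen with mean zero. That lemma gives $\mu=0$. The equivalence with density is the Hahn–Banach theorem. □

### Proof of Theorem 2.2 under condition (C) and of Theorem 2.3

Here (A.2) reads

$$\Delta w_\beta=R\sum_i\chi_iw_{\beta+\mathbf e_i},\tag{A.6}$$

where $\mathbf e_i$ is the $i$-th unit multi-index. Let $\mathbf w^j$ be the sequence of all $w_\beta$ with $\beta_i=0$ for $i>j$. The open set

$$G_j=\Omega_1\cup\bigcup_{2\le i\le j}(\Omega_i\cup B_i)$$

is connected, and $|\Delta\mathbf w^j|\le R|\mathbf w^j|$ on $G_j$. Fix a ball $B\Subset\Omega_m\cap\Omega_1$ and put $\omega_j=\|\mathbf w^j\|_{L^2(B)}$. The main step passes from $j-1$ to $j$.

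**Lemma A.4.** *Let $2\le j\le N$.*

a) *If $\omega_{j-1}=0$, then $\omega_j=0$.*

b) *If $d=2$, there are $a,\Lambda_0>0$ such that $\omega_{j-1}\le e^{-\Lambda}$ with $\Lambda\ge\Lambda_0$ implies $\omega_j\le\exp(-\Lambda^a)$.*

*Proof.* We use polar coordinates $(r,\theta)$ at the center of $B_j$, in which $\Omega_j$ is the sector $|\theta|<\alpha/2$. The $\chi_i$ depend only on $\theta$ there. Only indices $i\le j$ occur. Let $I$ be a closed angular interval of positive length inside one of the other sectors. We take $d=2$ in Steps 1 and 2.

*Step 1: expansion at the corner.* We use the Mellin transform as in [18]. Let $\Theta(r)$ be a cut-off which equals one near $0$ and is supported in $B_j$. By (A.1), (A.6) and interior regularity, $|\Theta w_\beta|\le C2^{-|\beta|}$. Hence

$$\hat w_\beta(\lambda)=\int_0^\infty r^{-\lambda-1}\Theta(r)w_\beta(r,\cdot)\,\mathrm dr$$

is holomorphic for $\operatorname{Re}\lambda<0$, with values in $L^2(S^1)$. Equation (A.6) becomes

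$$(\lambda^2+\partial_\theta^2)\hat w_\beta(\lambda)=R\sum_i\chi_i\hat w_{\beta+\mathbf e_i}(\lambda-2)+E_\beta(\lambda).\tag{A.7}$$

The commutator term $E_\beta$ is entire, with $\|E_\beta(\lambda)\|\le C^{1+|\operatorname{Re}\lambda|}2^{-|\beta|}$. Thus $\hat w_\beta$ extends meromorphically to $\mathbb C$, with poles in $\mathbb N_0$.

If $\operatorname{dist}(\lambda,\mathbb Z)\ge\frac14$, the inverse of $\lambda^2+\partial_\theta^2$ has norm at most $17/(1+|\operatorname{Im}\lambda|^2)$. Start from the strip $-3\le\operatorname{Re}\lambda\le-1$ and iterate (A.7). For such $\lambda$ with $\operatorname{Re}\lambda\ge-1$ we get

$$\|\hat w_\beta(\lambda)\|\le\frac{C^{\operatorname{Re}\lambda+2}\,2^{-|\beta|}}{1+|\operatorname{Im}\lambda|^2}.$$

For polynomials $p(L)=\sum_lp^{(l)}L^l/l!$ with coefficients $p^{(l)}\in L^2(S^1)$ define

$$\|p\|_*^2=\sum_l4^l\|p^{(l)}\|^2,\qquad\text{so that}\quad\|p(L)\|\le e^{|L|/2}\|p\|_*\quad(L\in\mathbb C).\tag{A.8}$$

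Move the line of Mellin inversion to the right through the half-integers. Estimate the Laurent coefficients on circles of radius $\frac14$. For some $C_0\ge1$ and all $r\le r_0=1/(2C_0)$ this gives the convergent expansion

$$w_\beta(r,\cdot)=\sum_{n\ge0}r^np_n[\beta](\log r),\qquad\|p_n[\beta]\|_*\le C_0^{n+1}2^{-|\beta|}.\tag{A.9}$$

With $p_{-1}=p_{-2}=0$, the residues of (A.7) satisfy

$$\big((n+\partial_L)^2+\partial_\theta^2\big)p_n[\beta]=R\sum_i\chi_i\,p_{n-2}[\beta+\mathbf e_i].\tag{A.10}$$

*Step 2: a triangular system.* Let $\mathcal H_n=\operatorname{span}\{\cos n\theta,\sin n\theta\}$, with orthogonal projection $\Pi_n$. On $\mathcal H_l$ the operator on the left of (A.10) is $(n-l+\partial_L)(n+l+\partial_L)$. Its kernel on polynomials is $\mathcal H_n$ if $n\ge1$. For $n=0$ the kernel also contains $L$, but this term is absent because $w_\beta$ is bounded.

In the norm (A.8), $\partial_L$ has norm $\frac12$ and $\int_0^L$ has norm $2$. For $n\ge2$ we invert the factor $\partial_L$ by $\int_0^L$ and all other factors by Neumann series. This gives a right inverse $\mathcal I_n$ of norm at most $2$. If $p$ has degree at most $l$, then $\mathcal I_np$ has degree at most $l+1$, and

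$$(\mathcal I_np)^{(l+1)}=\frac1{2n}\Pi_np^{(l)}.$$

Solving (A.10) recursively, we find $h_n[\beta]\in\mathcal H_n$ with

$$p_m[\beta]=\sum_{0\le l\le m/2}R^l\sum_{i_1,\dots,i_l}\mathcal I_m\chi_{i_1}\mathcal I_{m-2}\chi_{i_2}\cdots\mathcal I_{m-2l+2}\chi_{i_l}\,h_{m-2l}[\beta+\mathbf e_{i_1}+\dots+\mathbf e_{i_l}].\tag{A.11}$$

Let $\beta_j=0$ and $m=n+2k$, and consider the coefficient $p_m[\beta]^{(k)}$. Terms with $l<k$ do not contribute. The term with $l=k$ and all indices equal to $j$ contributes

$$R^kM_{n+2k-2}\cdots M_{n+2}M_n\,h_n[\beta+k\mathbf e_j],\qquad M_n=\frac{\Pi_{n+2}\,\chi_j}{2(n+2)}.\tag{A.12}$$

Every other term contains some $h_{n'}[\beta'+k'\mathbf e_j]$ with $\beta'_j=0$ and $n'+2k'\le m$. Moreover, $(n',k')$ precedes $(n,k)$ in the lexicographic order.

The operator $\Pi_{n+2}\chi_j$ maps $\cos n\theta$ to $c_n^+\cos(n+2)\theta$. For $n\ge1$ it maps $\sin n\theta$ to $c_n^-\sin(n+2)\theta$. Here

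$$c_n^\pm=\frac1{2\pi}\Big(\sin\alpha\pm\frac{\sin(n+1)\alpha}{n+1}\Big).$$

We have $\sin\alpha\ne0$ and $|\sin(n+1)\alpha|<(n+1)|\sin\alpha|$ for $n\ge1$. So these numbers are nonzero, and they have a nonzero limit. Hence $\|M_nh\|\ge c\|h\|/(n+2)$ on $\mathcal H_n$. Also $\|h\|_{L^2(I)}\ge c\|h\|$ on $\mathcal H_n$, uniformly in $n$.

For $K\ge2$ put

$$x_{n,k}=\sup_{\beta_j=0}\|h_n[\beta+k\mathbf e_j]\|,\qquad\epsilon_K=\sup_{\beta_j=0}\ \max_{m\le K}\ \max_l\|p_m[\beta]^{(l)}\|_{L^2(I)}.$$

From (A.11) and (A.12) we obtain, for $n+2k\le K$,

$$x_{n,k}\le(CK)^K\big(\epsilon_K+\max x_{n',k'}\big).$$

The maximum runs over the preceding pairs with $n'+2k'\le K$. There are at most $(K+1)^2$ pairs, so

$$x_{n,k}\le\exp(CK^3\log K)\,\epsilon_K\qquad(n+2k\le K).\tag{A.13}$$

*Step 3: proof of* a). By Lemma A.1, $\mathbf w^{j-1}=0$ on $G_{j-1}$. Thus $\hat w_\beta$ and its Laurent coefficients vanish on $I$ whenever $\beta_j=0$. For $d=2$, (A.13), (A.11) and (A.9) show that $\mathbf w^j=0$ near the corner. Lemma A.1 gives $\omega_j=0$.

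For $d=3$ let $x_3$ be the coordinate along the edge, restricted to a small interval $Y$. The $\chi_i$ do not depend on $x_3$. Differentiating (A.6) shows inductively that $\partial_3^lw_\beta\in H^2_{\rm loc}(B_j)\subset L^\infty_{\rm loc}(B_j)$ for all $l$. Add an index $i=0$ by setting

$$\chi_0=1,\qquad w_{\beta+\mathbf e_0}=-R^{-1}\partial_3^2w_\beta.$$

Then (A.6) holds with the planar Laplacian. Take the Mellin transform with values in $L^2(S^1\times Y)$. Each strip is reached by finitely many applications of (A.7). Therefore (A.10)–(A.12) remain valid with $\mathcal H_n\otimes L^2(Y)$ in place of $\mathcal H_n$. The expansion (A.9) holds asymptotically: the remainder after the term $n=K$ is $O(r^{K+1/2})$, with a constant depending on $\beta$ and $K$.

All $w_\beta$ with $\beta_j=0$ vanish for $\theta\in I$. Lexicographic induction using (A.12) gives $h_n[\beta]=0$ for all $n$ and $\beta$. So every component of $\mathbf w^j$ satisfies the hypothesis of Lemma A.1 b), and $\omega_j=0$.

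*Step 4: an estimate for $\epsilon_K$.* Let $d=2$, $\omega_{j-1}\le e^{-\Lambda}$ and $\beta_j=0$. Put $t_0=-\log r_0$ and $\Phi(t)=w_\beta(e^{-t},\cdot)|_I$. By (A.8) and (A.9), and since $p_0[\beta]$ is constant, $\Phi$ extends to the sector $|\arg(t-t_0)|<\pi/4$. The extension is holomorphic with values in $L^2(I)$, and it is bounded uniformly in $\beta$.

Lemma A.1 a) bounds the $L^2$-norm of $\Phi$ on $[t_0+1,t_0+2]$ by $Ce^{-c\Lambda}$. Since $\Phi'$ is bounded there, the same holds for the supremum, with a smaller $c$. Consider the harmonic measure of this segment in the slit sector. By Harnack's inequality along dyadic points, its value at large real $t$ is at least $ct^{-b}$ for some $b>0$. The two-constants theorem gives

$$\|\Phi(t)\|\le C\exp(-c\Lambda t^{-b}).\tag{A.14}$$

Let $K=\lfloor\Lambda^{1/(5b+7)}\rfloor$ and $Z=K^5$, with $\Lambda$ large. For $n\le K$ and $t\ge t_0$, (A.8) and (A.9) give

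$$\Big\|e^{nt}\Phi(t)-\sum_{m\le n}e^{(n-m)t}p_m[\beta](-t)\Big\|_{L^2(I)}\le2C_0^{n+2}e^{-t/2}.\tag{A.15}$$

To isolate the term $m=n$, let $S$ be the shift $t\mapsto t+1$ and put

$$Q_0(X)=\prod_{l=1}^K\Big(\frac{e^l-X}{e^l-1}\Big)^{K+1},\qquad Q=1-(1-Q_0)^{K+1}.$$

Then $Q_0$ divides $Q$, and $(X-1)^{K+1}$ divides $1-Q$. So $Q(S)$ fixes every polynomial $p$ of degree at most $K$ and annihilates $e^{lt}p(t)$ for $1\le l\le K$. The degree of $Q$ is $K(K+1)^2$. Since $\prod_{l\ge1}\coth(l/2)<\infty$, its coefficients have absolute sum at most $C^{K^2}$.

Apply $Q(S)$ to the expression in (A.15) at $t=Z,\dots,Z+K$. Only arguments in $[Z,2Z]$ occur. With (A.14) we obtain

$$\|p_n[\beta](-t)\|_{L^2(I)}\le C^{K^2}\big(e^{2K^6-cK^7}+e^{-Z/2}\big)\le e^{-Z/3}.$$

Lagrange interpolation at these $K+1$ points recovers the coefficients with a loss of at most $\exp(CK\log K)$. Hence $\epsilon_K\le\exp(-K^5/4)$.

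*Step 5: proof of* b). By (A.13) and (A.11),

$$\|p_n[\beta]\|_*\le\exp(-K^5/5)\qquad\text{whenever }n+2\beta_j\le K.$$

Let $B'$ be the disc $r<r_0$. By (A.8) and (A.9),

$$\|w_\beta\|_{L^2(B')}\le C\sum_nr_0^n\|p_n[\beta]\|_*.$$

If $\beta_j\le K/4$, split this sum at $n=K/2$. If $\beta_j>K/4$, use (A.1). In both cases $\|w_\beta\|_{L^2(B')}\le Ce^{-cK}$. Take the geometric mean with (A.1) and sum over $\beta$. This gives $\|\mathbf w^j\|_{L^2(B')}\le Ce^{-cK/2}$. Lemma A.1 a) on $G_j$ now yields b) for any $a<1/(5b+7)$. □

It remains to start the induction. Suppose that $\|w(\mu)\|_H\le\delta=e^{-\Lambda}$, with $\Lambda$ large. In $\Omega_1$ we have $w_{l\mathbf e_1}=R^{-l}\Delta^lw(\mu)$. Put $K=\lfloor\Lambda^{1/3}\rfloor$ and $h=e^{-K}$. For $1\le l\le K$ let $\varphi$ be the $l$-fold convolution of a standard mollifier of radius $h/l$. Then $\|\Delta^l\varphi\|_{L^1}\le(Cl/h)^{2l}$. By (A.1),

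$$\|w_{l\mathbf e_1}\|_{L^2(B)}\le\|w_{l\mathbf e_1}-\varphi*w_{l\mathbf e_1}\|_{L^2(B)}+\|\Delta^l\varphi\|_{L^1}\,\delta\le Ce^{-K}.$$

For $l>K$ we use (A.1) directly. Hence $\omega_1\le Ce^{-cK}$. In particular, $\omega_1=0$ if $w(\mu)=0$ on $\Omega_m$.

By (H1) and Lemma A.1, no state $y(u)$ with $u\in\mathcal D$ vanishes identically on $B$. By compactness, the functions $\varphi_l$ of Lemma A.2 can be chosen in $L^2(B)$ with norm one. If $w(\mu)=0$ on $\Omega_m$, Lemma A.4 a) gives $\omega_N=0$, and Lemma A.2 gives $\mu=0$. This completes the proof of Theorem 2.2.

For $d=2$, we apply Lemma A.4 b) for $j=2,\dots,N$ and then Lemma A.2. For some $a>0$ we obtain

$$|\langle\mu,\phi\rangle|\le C\exp\big(-|\log\delta|^a\big)\qquad\text{whenever }\|\mu\|\le1,\ \|\mathcal T'\mu\|_H\le\delta.$$

After enlarging $C$, this holds for all $\delta\in(0,1)$. The Hahn–Banach theorem, applied to the graph of $\mathcal T$, gives

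$$\inf_{z\in H}\big(\|\phi-\mathcal Tz\|_{C^q}+\delta\|z\|_H\big)=\sup\big\{\langle\mu,\phi\rangle:\|\mu\|\le1,\ \|\mathcal T'\mu\|_H\le\delta\big\}.$$

Theorem 2.3 follows. □
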